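\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\title{A power law for the points of non-linearity of random neural networks conditioned on data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We take a ReLU network with $d$ inputs, one hidden layer of width $w$ and Gaussian parameters, and condition it (in the Gibbs sense) to fit $n\ge w\operatorname{polylog}w$ data points with tolerance $\eps$. We determine the size of its locus of non-linearity in the interior of the data domain. For $d\ge2$, the number of hyperplanes in this locus and its Hausdorff measure both have exact order $\min\{w,(\eps w)^{2d/(2d-3)}\}$, until this quantity falls to the complexity of the target. For $d=1$ the number collapses abruptly at $\eps\asymp w^{-3/2}$. For small enough tolerance, a target with $k$ neurons is fitted with $O(k)$ hyperplanes, although the prior contains no sparsity penalty.
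\end{abstract}

\section{Introduction}

One proposed explanation of generalisation is that a network picked at random among those fitting the data is likely to compute a simple function \cite{VPCL18,MVPSL21}. Holmes \cite{Hol23} argued for measuring this simplicity geometrically, by the points of non-linearity. He computed their distribution for networks with one input and no training data. He left open the effect of training data, and the case of several inputs, where cardinality is to be replaced by Hausdorff measure. Our goal is to answer these two questions together, for Gaussian parameters.

Without data, a fixed proportion of the neurons create non-linearities in the domain, so a wide random network is far from geometrically simple. We will show that conditioning on enough data removes the surplus non-linearities, and find the rate at which it does so.

\subsection{Random weights and training data}

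Write $B_r\subseteq\R^d$ for the open ball of radius $r$ about $0$. A neuron $z=(u,b)\in\R^{d+1}$ computes $\phi_z(x)=\max(u\cdot x+b,0)$, and a network with parameters $\theta=(a,\omega)$ computes
\[
f_\theta=a_0+\sum_{j=1}^w a_j\phi_{\omega_j}.
\]
Under the \emph{prior}, all parameters are independent standard Gaussians. The inputs $x_1,\dots,x_n$ are drawn independently from a density on $B_1$ bounded below by some $p_0\in(0,1]$. We assume $w\ge2$ and $n\ge3$. Given a target function $g$, the labels are
\[
y_i=g(x_i)+\nu\sigma\xi_i,
\]
where the $\xi_i$ are independent standard Gaussians, $\sigma>0$, and $\nu\in[0,1)$ is fixed. We draw $\theta$ from the \emph{posterior}, whose density against the prior is proportional to
\[
\exp\Bigl(-\frac1{2\sigma^2}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2\Bigr).
\]
This is the equilibrium of Langevin training with weight decay. For $\nu=0$ the labels are exact, and for $0<\nu<1$ it is the tempered Bayesian posterior with exponent $\nu^2$. We write $\P_g$ for the joint law of $(\xi,\theta)$ given the inputs.

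For untrained networks, deep ones included, the size of the locus of non-linearity is well understood \cite{HR19,Hol23,OH26}. Its behaviour after training is studied experimentally in \cite{HR19,OH26}. In the mean-field limit, \cite{SKM22,LJM26} bound the number of non-linearities in terms of the data set. For a fixed architecture, \cite{NW23,WY26} bound the free energy and the risk by the size of the target network, and \cite{BHN24} proves a generalisation bound of this kind for quantised networks. These last results do not describe the geometry of the sampled function. The closest analogue of our results is the theorem of Rousseau and Mengersen \cite{RM11} that, for suitable priors, an overfitted mixture of fixed size empties its extra components as $n\to\infty$. Here $w$ and $n$ grow together, and we know of no earlier determination of how many neurons remain.

\subsection{Main results}

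Fix $R\in(0,1)$ if $d\ge2$, and put $R=1$ if $d=1$. Let $D_\theta\subseteq B_R$ be the locus of non-linearity of $f_\theta$, and $|D_\theta|$ its $(d-1)$-dimensional Hausdorff measure. Let $N=N_\theta$ be the number of neurons whose hyperplane $u\cdot x+b=0$ meets $B_R$. Almost surely $D_\theta$ consists of $N$ distinct hyperplane sections. In particular $|D_\theta|\le CN$, and $|D_\theta|=N$ if $d=1$. Here and below, $c$ and $C$ are positive constants depending only on $d,R,p_0,\nu$, which may change between occurrences.

Put $\|F\|_{n,r}^2=\frac1n\sum_{x_i\in B_r}F(x_i)^2$ and $\|F\|_n=\|F\|_{n,1}$, and set
\[
\eps=\frac\sigma{\sqrt n},\qquad \eta=\frac{w\log n}n .
\]
The target enters only through its complexity
\[
K=1+\inf\bigl\{k\log(w+1/\eps)+|\theta^*|^2+\eps^{-2}\|f_{\theta^*}-g\|_n^2\bigr\},
\]
where $\theta^*$ runs over networks of width $0\le k\le w$ without output bias. If $g$ is a network with $k\le w$ neurons and bounded parameters, then $K=O(k\log(w+1/\eps))$.

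Throughout we assume that the inputs are \emph{regular}, in the sense of Lemma~\ref{lem:sublevel}. This has probability at least $1-1/n$, and does not depend on $w$, $\sigma$ or $g$.

\subsubsection{Several inputs}

\begin{theorem}[Propositions \ref{prop:upper} and \ref{prop:lower}]\label{thm:main}
Let $d\ge2$, $w\ge C$ and $n\ge w(\log w)^C$, and put
\[
M=\min\bigl\{w,\ (\eps w)^{2d/(2d-3)}\bigr\}.
\]
For every $\sigma>0$, every target $g$ and every $t\ge0$,
\begin{align*}
\P_g\bigl(N\ge C(M+K+t)\bigr)&\le e^{-t},\\
\P_g\bigl(|D_\theta|<cM\bigr)&\le Ce^{-cM}+e^{CK-cw}.
\end{align*}
In particular, if $M\to\infty$, $K=O(M)$ and $K=o(w)$, then $N\asymp|D_\theta|\asymp M$ with probability tending to $1$.
\end{theorem}

For example, let $g$ be a fixed network and $\sigma=1$. Then
\[
|D_\theta|\asymp\min\bigl\{w,\ (w^2/n)^{d/(2d-3)}\bigr\}\qquad\text{for}\quad w(\log w)^C\le n\le w^2/(\log w)^2 .
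\]
So more data produce fewer non-linearities. The theorem also covers an output layer of variance $1/w$, on replacing $(g,\sigma)$ by $(\sqrt w\,g,\sqrt w\,\sigma)$.

The exponent has a short heuristic explanation. A typical neuron lies at distance about $m^{-3/(2d)}$ from the span of $m$ others. Adding it to them therefore confines its output weight to an interval of length about $\eps m^{3/(2d)}$, while a neuron vanishing on the domain has a free output weight. There are about $w/m$ times as many sets of $m+1$ neurons as sets of $m$. The product $\eps w\,m^{3/(2d)-1}$ equals $1$ at $m=(\eps w)^{2d/(2d-3)}$. The proof has to control atypical configurations as well. It also has to be local, because it gives no comparable bound on the number of hyperplanes near the boundary.

\subsubsection{One input}

For $d=1$ the product above increases with $m$, and the power law is replaced by a jump.

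\begin{theorem}[Propositions \ref{prop:upper} and \ref{prop:lower}]\label{thm:one}
Let $d=1$.
\begin{enumerate}
\item If $\eps\ge Cw^{-3/2}$, then $\P_g(N<cw)\le e^{CK-cw}$.
\item If $\eps\le cw^{-3/2}$ and $n\ge Cw\log w$, then $\P_g(N\ge C(K+t))\le e^{-t}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\subsubsection{Geometric simplicity}

Beyond the end of the power law, the geometry of the target takes over. Define
\[
\mathcal Z(g)=\E_{\rm prior}\,e^{-\|f_\theta-g\|_n^2/2\eps^2},\qquad
K_{\rm geo}=\inf_\theta\bigl\{N_\theta\log w+\eps^{-2}\|f_\theta-g\|_n^2\bigr\}.
\]
The first is the weight which the prior gives to $g$ at tolerance $\eps$. The second charges only for hyperplanes and for misfit.

\begin{theorem}[Section \ref{sec:cons}]\label{thm:occam}
Fix $\delta\in(0,1)$ and let $w$ be large in terms of $\delta$. Assume $\eta\le w^{-\delta}$ and $\eps\ge w^{-1/\delta}$. Assume also $\eps w\le w^{-\delta}$ if $d\ge2$, and $\eps^{2/3}w\le w^{-\delta}$ if $d=1$.
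\begin{enumerate}
\item For all $m\ge1$ we have $\P_g(N\ge m)\le e^{CK}w^{-\delta m/8}$. In particular, if $g$ is a network with $1\le k\le w$ neurons and bounded parameters, then $N=O_\delta(k)$ with probability at least $1-w^{-k}$.
\item We have $\frac\delta4K_{\rm geo}-1\le\log(\mathcal Z(0)/\mathcal Z(g))\le CK$.
\item For $d=1$ and an integer $1\le T\le w/4$, the sawtooth $g_T(x)=T^{-1}\dist(Tx,\mathbb Z)$ satisfies $\log(\mathcal Z(0)/\mathcal Z(g_T))\asymp_\delta T\log w$.
\end{enumerate}
\end{theorem}

The sawtooth is the motivating example of \cite{Hol23}. It can be described in $O(\log T)$ bits, yet its cost has the largest order possible for a network with $4T$ neurons and bounded parameters.

\subsubsection{Accuracy}

The neurons which have left $B_R$ do not contribute to the order of the error there.

\begin{theorem}[Section \ref{sec:cons}]\label{thm:error}
For all $t\ge0$,
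\[
\P_g\Bigl(\|f_\theta-g\|_{n,R}^2\ge C\frac{\sigma^2}n(N+K+t)\Bigr)\le e^{-t}.
\]
\end{theorem}

In the setting of Theorem~\ref{thm:main}, the mean squared error at the inputs in $B_R$ is therefore $O(\sigma^2(M+K)/n)$. Counting parameters would suggest $\sigma^2w/n$.

\subsection{Limitations and possible extensions}

\subsubsection{Few data}
Our networks are large compared with the target, but have fewer neurons than data points. Up to logarithms this is necessary. When $n\log(1+w/\eps^2)+K=o(w)$, the count $N$ stays close to its prior mean (Proposition~\ref{prop:few}). This agrees with what \cite{Hol23} anticipated for over-parametrised models.

\subsubsection{The boundary, and untempered noise}
For $d\ge2$ our constants deteriorate as $R\to1$, and we make no claim for $R=1$. The value $\nu=1$ is also excluded, because the bound in Lemma~\ref{lem:add} degenerates there. We do not identify the leading constant in Theorem~\ref{thm:main}.

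\section{Parameter space notation}

Let $\mu$ be the standard Gaussian measure on $\R^{d+1}$, and put $\kappa=3/(2d)$. A neuron is \emph{dead} if $b\le-|u|$, so that it vanishes on $B_1$. The dead neurons have $\mu$-measure $q>0$.

For a function $F$ put $[F]=(F(x_i)/\sigma)_i\in\R^n$, so that $|[F]|=\|F\|_n/\eps$. Put $G=[g]$; the rescaled label vector is $G+\nu\xi$. For a hidden layer $\omega$ define
\[
\Sigma_\omega=I+[1][1]^\top+\sum_j[\phi_{\omega_j}][\phi_{\omega_j}]^\top .
\]
Integrating out the Gaussian output layer gives, for $Y\in\R^n$,
\begin{gather}
L_\omega(Y):=\E_a\,e^{-|[f_\theta]-Y|^2/2}=(\det\Sigma_\omega)^{-1/2}e^{-Y^\top\Sigma_\omega^{-1}Y/2},\label{eq:L}\\
Y^\top\Sigma_\omega^{-1}Y=\min_a\bigl(|[f_\theta]-Y|^2+|a|^2\bigr).\label{eq:var}
\end{gather}
Put $Z(Y)=\int L_\omega(Y)\,d\mu^w(\omega)$, so that $\mathcal Z(g)=Z(G)$. Given rescaled labels $Y$, the posterior of $\omega$ has density $L_\omega(Y)/Z(Y)$ against $\mu^w$.

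We write a hyperplane as $H=\{v\cdot x=t\}$ with $|v|=1$, and put $\psi_H(x)=|v\cdot x-t|$. A neuron $z=(u,b)$ with hyperplane $H_z$ satisfies
\begin{equation}\label{eq:abs}
\phi_z=\tfrac12|u|\,\psi_{H_z}+\text{an affine function}.
\end{equation}
The space of hyperplanes has the volume $dH=dv\,dt$ and the metric $|H-H'|=\min_\pm|(v,t)\pm(v',t')|$. Balls of radius $s\le1$ have volume of order $s^d$, and $|\psi_H-\psi_{H'}|\le2|H-H'|$ on $B_1$. Let $\mathcal H_r$ be the set of hyperplanes meeting $B_r$.

For $i\ge0$ put $r_i=1-(1-R)/(i+1)$, and let $N_i$ count the neurons with hyperplane in $\mathcal H_{r_i}$. Thus $N_0=N$, and for $d=1$ all the $N_i$ coincide. The symbol $\Lambda_i$ denotes a quantity $C(i+1)^C$ if $d\ge2$, and a constant if $d=1$. It may grow between occurrences.

\section{Adding a neuron and changing the target}

We first deal with the noise, and reduce to the target $g=0$. Put $h(\xi)=e^{-\nu^2|\xi|^2/2}/Z(\nu\xi)$. Then
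\[
1/h(\xi)=\E_{\rm prior}\exp\bigl(\nu\xi\cdot[f_\theta]-|[f_\theta]|^2/2\bigr)
\]
is log-convex, and is even by the symmetry $a\mapsto-a$. So $h$ is even and log-concave, and $h\le h(0)=1/Z(0)$. For positive definite $A$, and for $\Sigma\succeq I$, define
\[
J(A)=(2\pi)^{-n/2}\int e^{-\xi^\top A\xi/2}h(\xi)\,d\xi,\qquad A(\Sigma)=(1-\nu^2)I+\nu^2\Sigma^{-1}.
\]
Under $\P_0$, the density of $\omega$ against $\mu^w$ is
\begin{equation}\label{eq:p}
p(\omega)=\E_\xi\frac{L_\omega(\nu\xi)}{Z(\nu\xi)}=(\det\Sigma_\omega)^{-1/2}J(A(\Sigma_\omega)).
\end{equation}
The next lemma rests on a special case of Harg\'e's inequality \cite{Har04}, which we prove directly.

\begin{lemma}\label{lem:J}
If $0\prec\gamma I\preceq A\preceq A'\preceq I$ and $A'-A$ has rank at most $m$, then $J(A)\le\gamma^{-m/2}J(A')$.
\end{lemma}
\begin{proof}
By induction we may assume $A'=A+vv^\top$ with $v\ne0$. Let $\xi$ be centred Gaussian with covariance $A'^{-1}$, and put $S=v\cdot\xi$. Then $J(A)/J(A')=\E[h(\xi)e^{S^2/2}]/\E h(\xi)$.

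Write $\xi=Sv'+\xi'$, with $v'$ fixed and $\xi'$ independent of $S$. The function $s\mapsto\E h(sv'+\xi')$ is even, and is log-concave because marginals of log-concave functions are log-concave \cite{Pre73}. It is therefore non-increasing in $|s|$. Chebyshev's association inequality gives
\[
J(A)/J(A')\le\E e^{S^2/2}=(\det A'/\det A)^{1/2}.
\]
Only one eigenvalue of $A^{-1/2}A'A^{-1/2}$ differs from $1$, and it is at most $1/\gamma$.
\end{proof}

\begin{lemma}\label{lem:add}
The following hold at every width.
\begin{enumerate}
\item If $\omega$ arises from $\omega'$ by replacing a dead neuron by $z$, then
\[
p(\omega)\le C\,p(\omega')\,e(z,\omega'),\qquad e(z,\omega'):=\bigl(1+[\phi_z]^\top\Sigma_{\omega'}^{-1}[\phi_z]\bigr)^{-1/2}.
\]
\item For every $S\in\R^n$ we have $\E_\xi[L_\omega(S+\nu\xi)/Z(\nu\xi)]\le Cp(\omega)$. Consequently $\E_\xi[Z(S+\nu\xi)/Z(\nu\xi)]\le C$.
\end{enumerate}
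\end{lemma}
\begin{proof}
Increasing $\Sigma$ by a matrix of rank one decreases $A(\Sigma)$ by a matrix of rank at most one. By Lemma~\ref{lem:J}, this multiplies $J(A(\Sigma))$ by at most $(1-\nu^2)^{-1/2}$. Part 1 now follows from \eqref{eq:p} and the matrix determinant lemma. For part 2 we use
\begin{equation}\label{eq:shift}
Y^\top(\Sigma+SS^\top)^{-1}Y=\min_{t\in\R}\bigl(t^2+(Y+tS)^\top\Sigma^{-1}(Y+tS)\bigr).
\end{equation}
Taking $Y=\nu\xi$ and $t=1$ bounds the first expectation by
\[
e^{1/2}(\det\Sigma_\omega)^{-1/2}J\bigl(A(\Sigma_\omega+SS^\top)\bigr)\le Cp(\omega).
\]
Integrating over $\omega$ bounds the second.
\end{proof}

Put $\Xi=Z(\nu\xi)/Z(G+\nu\xi)$, and define a finite measure by $d\widetilde\P_g=\Xi^{-1}d\P_g$. The following transfer principle uses the familiar idea of planting a small network in a large one and bounding its prior mass; compare \cite{BPY19,NW23,BHN24}.

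\begin{proposition}\label{prop:transfer}
We have $\E\,\Xi^{1/3}\le e^{CK}$, and $\P_g(E)\le e^{CK}\widetilde\P_g(E)^{1/4}$ for every event $E$. If $E$ depends only on $\omega$, then
\begin{equation}\label{eq:transfer}
\P_g(E)\le e^{CK}\,\P_0(E)^{1/4}.
\end{equation}
\end{proposition}
\begin{proof}
Choose $\theta^*$, of width $k$, for which the expression inside the infimum defining $K$ is at most $K$. Let $Z'$ be the function $Z$ for width $w-k$. Then $Z(Y)=\E_{\theta'}Z'(Y-[f_{\theta'}])$, where $\theta'$ is a Gaussian network of width $k$ without output bias. Lemma~\ref{lem:add}(2) at width $w-k$ gives
\begin{equation}\label{eq:t1}
\E\bigl[Z(\nu\xi)/Z'(\nu\xi)\bigr]\le C.
\end{equation}
We claim that for every $S\in\R^n$,
\begin{equation}\label{eq:t2}
\E\bigl[(Z'(\nu\xi)/Z'(S+\nu\xi))^{1/2}\bigr]\le Ce^{C|S|^2}.
\end{equation}
For $\nu=0$ this follows from \eqref{eq:L} and $\Sigma_\omega\succeq I$. For $\nu>0$, translating $\xi$ turns the left side into
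\[
\E\Bigl[\bigl(Z'(\nu\xi-S)/Z'(\nu\xi)\bigr)^{1/2}e^{\xi\cdot S/\nu-|S|^2/2\nu^2}\Bigr],
\]
and we apply Cauchy--Schwarz and Lemma~\ref{lem:add}(2).

Let $\mathcal B$ be the ball of radius $\min(1,\eps)/(1+|\theta^*|)$ about $\theta^*$. For $\theta'\in\mathcal B$ we have $|f_{\theta'}-f_{\theta^*}|\le C\eps$ on $B_1$, so $S=[g-f_{\theta'}]$ satisfies $|S|^2\le CK$. Inscribing a cube in $\mathcal B$, and using $k\log(1+x)\le k\log(1+k)+x$, shows that $\mathcal B$ has Gaussian measure at least $e^{-CK}$. Hence
\[
Z(G+\nu\xi)\ge e^{-CK}\,\E_{\theta'}\bigl[Z'(S+\nu\xi)\mid\theta'\in\mathcal B\bigr].
\]
Convexity of $x^{-1/2}$ and \eqref{eq:t2} give $\E[(Z'(\nu\xi)/Z(G+\nu\xi))^{1/2}]\le e^{CK}$. Combining this with \eqref{eq:t1} by H\"older's inequality, with exponents $3/2$ and $3$, proves the first claim.

Now put $X=\P_g(E\mid\xi)/\Xi$, so that $\E X=\widetilde\P_g(E)$. Since $X\Xi\le1$,
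\[
\P_g(E)=\E[X\Xi]\le\E\bigl[(X\Xi)^{1/4}\bigr]\le(\E X)^{1/4}(\E\,\Xi^{1/3})^{3/4}.
\]
If $E$ depends only on $\omega$, then $\widetilde\P_g(E)\le C\P_0(E)$ by Lemma~\ref{lem:add}(2).
\end{proof}

\section{Neurons close to a subspace}

The factor $e(z,\omega')$ is small unless $\phi_z$ is close to the span of the other neurons. In this section we show that no subspace of small dimension is close to many neurons.

We begin with separated hyperplanes. Gram matrix bounds of the following kind, and their proof by localisation in frequency, appear in \cite{MX25,LMX26}. We give a proof because we need polynomial dependence on $\tau$.

\begin{lemma}\label{lem:riesz}
Let $0<s\le1$, let the $H_j$ be $s$-separated hyperplanes, and let $F$ be the sum of $\sum_j\alpha_j\psi_{H_j}$ and an affine function. If $d\ge2$, $R\le r<r+\tau\le1$, all $H_j\in\mathcal H_r$, and $U=B_{r+\tau}$, then
\[
s^3|\alpha|^2+s^d\|F\|_{L^\infty(U)}^2\le C\tau^{-C}\|F\|_{L^2(U)}^2 .
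\]
If $d=1$ and all $H_j\in[-1+s,1-s]$, the same holds with $U=B_1$ and no factor $\tau^{-C}$.
\end{lemma}
\begin{proof}
We first bound $|\alpha|$. For $d=1$, the intervals of length $s$ centred at the $H_j$ have disjoint interiors. On the $j$th of them $F-\alpha_j\psi_{H_j}$ is affine, so the integral of $F^2$ over it is at least $cs^3\alpha_j^2$.

Let $d\ge2$. Choose a smooth $0\le\chi\le1$, compactly supported in $U$ and equal to $1$ on $B_{r+\tau/2}$, whose derivatives of each order $l$ are $O(\tau^{-l})$. Let $\rho_j$ be $\chi$ times surface measure on $H_j=\{v_j\cdot x=t_j\}$. Then
\[
\chi\Delta F=2\sum_j\alpha_j\rho_j,\qquad\widehat\rho_j(\zeta)=e^{-it_jv_j\cdot\zeta}\,\Psi_j(P_j\zeta).
\]
Here $P_j$ is the projection to $v_j^\perp$, and $\Psi_j$ is the Fourier transform of $y\mapsto\chi(t_jv_j+y)$ on $v_j^\perp$. The derivatives of $\Psi_j$ of order at most $d+1$ are bounded by $C\tau^{-C}(1+|\cdot|)^{-2d-1}$. On the unit ball we have $\operatorname{Re}\Psi_j\ge\cos(1)\Psi_j(0)\ge c\tau^{d-1}$.

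Fix a smooth $0\le\beta\le1$ supported in $1\le|\zeta|\le4$ and equal to $1$ on $2\le|\zeta|\le3$. For $\Omega\ge1$ put $\Gamma_{jk}=\int\beta(\zeta/\Omega)\widehat\rho_j\overline{\widehat\rho_k}\,d\zeta$. Then $\Gamma_{jj}\ge c\tau^{2d-2}\Omega$, and
\begin{equation}\label{eq:gram}
\sum_{j,k}\alpha_j\alpha_k\Gamma_{jk}\le C\Omega^4\|\chi\Delta F\|_{H^{-2}}^2\le C\tau^{-4}\Omega^4\|F\|_{L^2(U)}^2 .
\end{equation}
We claim that for $j\ne k$,
\begin{equation}\label{eq:off}
|\Gamma_{jk}|\le C\tau^{-C}\Omega\,(\Omega|H_j-H_k|)^{-d-1}.
\end{equation}
Choose signs with $v_j\cdot v_k\ge0$, and put $\gamma=|v_j-v_k|\le\sqrt2$. The integrand is $e^{-i\zeta\cdot(t_jv_j-t_kv_k)}$ times the amplitude $\mathcal A(\zeta)=\beta(\zeta/\Omega)\Psi_j(P_j\zeta)\overline{\Psi_k(P_k\zeta)}$. On its support,
\[
|P_j\zeta|+|P_k\zeta|\ge|\zeta|\sin\angle(v_j,v_k)\ge\Omega\gamma/\sqrt2 .
\]
Since $P_jv_j=0$ and $|P_kv_j|\le\gamma$, each derivative of $\mathcal A$ along $v_j$ gains a factor $\Omega^{-1}+\gamma$. Keeping a factor $(1+|P_j\zeta|)^{-d}$ for the integration over $v_j^\perp$, we obtain
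\[
\int|\partial_{v_j}^l\mathcal A|\le C\tau^{-C}\Omega^{1-l}(1+\Omega\gamma)^{l-d-1}\qquad(0\le l\le d+1).
\]
If $|t_j-t_k|\le2\gamma$, then $|H_j-H_k|\le3\gamma$, and the case $l=0$ gives \eqref{eq:off}. Otherwise the derivative of the phase along $v_j$ has size
\[
|t_j-t_k\,v_j\cdot v_k|\ge|t_j-t_k|-\gamma^2/2\ge|H_j-H_k|/3,
\]
and $d+1$ integrations by parts give \eqref{eq:off}.

By separation, $\sum_{k\ne j}|H_j-H_k|^{-d-1}\le Cs^{-d-1}$. Take $\Omega=C'\tau^{-C'}/s$ with $C'$ large. Then $\sum_{k\ne j}|\Gamma_{jk}|\le\Gamma_{jj}/2$, so the left side of \eqref{eq:gram} is at least $c\tau^{2d-2}\Omega|\alpha|^2$. This gives the bound on $|\alpha|$.

Now let $d\ge1$ and $x\in U$, and let $U'$ be the part of $U$ within distance $s$ of $x$. It contains a ball of radius $cs$, and meets at most $Cs^{1-d}$ of the $H_j$. So on $U'$ we can write $F=F_0+F_1$, with $F_0$ affine and $|F_1|\le Cs\cdot s^{(1-d)/2}|\alpha|$. Affine functions satisfy $|F_0(x)|\le Cs^{-d/2}\|F_0\|_{L^2(U')}$. Hence $|F(x)|\le Cs^{-d/2}(\|F\|_{L^2(U)}+s^{3/2}|\alpha|)$, which finishes the proof.
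\end{proof}

To pass to the inputs we use the matrix Chernoff inequality \cite{Tro12}, in the manner of \cite{CDL13}. It says the following. Suppose that every $F$ in an $l$-dimensional space of functions satisfies $\sup F^2\le b\,\E F(x_1)^2$. Then, outside an event of probability $le^{-n/8b}$, every such $F$ satisfies $\|F\|_n^2\ge\frac12\E F(x_1)^2$.

For a non-zero finite-dimensional space $V$ of functions, put
\[
\dist_i(H,V)=\min_{F\in V}\|\psi_H-F\|_{n,r_{i+1}} .
\]

\begin{lemma}\label{lem:sublevel}
With probability at least $1-1/n$ the inputs are \emph{regular}, meaning the following. For all $i\ge0$, all $V$ and all $\delta>0$,
\begin{equation}\label{eq:sublevel}
\vol\{H\in\mathcal H_{r_i}:\dist_i(H,V)\le\delta\}\le\Lambda_i\dim V\Bigl(\delta^{2d/3}+\frac{\log n}n\Bigr).
\end{equation}
Moreover, if $d=1$, each interval in $B_1$ of length $\ell\ge C\log n/n$ contains at least $c\ell n$ inputs.
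\end{lemma}
\begin{proof}
The last property holds with probability at least $1-1/2n$, by the scalar Chernoff bound on a grid.

For \eqref{eq:sublevel}, fix $i$ (only $i=0$ is needed if $d=1$). Let $\Lambda\ge i+1$, of the form $\Lambda_i$, bound the constant in Lemma~\ref{lem:riesz} for $r=r_i$ and $U=B_{r_{i+1}}$. Call $s\in\{1,\frac12,\frac14,\dots\}$ \emph{admissible} if $s^d\ge C_1\Lambda\log n/n$, with $C_1$ to be chosen, and put $s'=(p_0s^3/72\Lambda)^{1/2}$. Choose a maximal $s'$-separated subset of $\mathcal H_{r_i}$, or of $[-1+s,1-s]$ if $d=1$. By greedy colouring, split it into at most $C(s/s')^d$ classes, each $s$-separated.

For one class, apply the matrix Chernoff inequality to the functions $F1_U$, with $F$ as in Lemma~\ref{lem:riesz}. We may take $l\le Cn$ and $b=\Lambda s^{-d}/p_0$. Outside an event of probability $Cn^{1-p_0C_1/8}$ we obtain
\begin{equation}\label{eq:emp}
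\Bigl\|\sum_j\alpha_j\psi_{H_j}\Bigr\|_{n,r_{i+1}}\ge6s'|\alpha|\qquad\text{for all }\alpha.
\end{equation}
Admissibility forces $i+1\le\Lambda\le n$ and $s\ge1/n$, so there are at most $n^C$ classes over all $i$ and $s$. For $C_1$ large, \eqref{eq:emp} holds for all of them with probability at least $1-1/2n$. We assume this from now on.

Let $V$ be arbitrary, and suppose that $l$ members of one class have $\dist_i(H_j,V)\le3s'$. The $\alpha\in\R^l$ for which $\sum\alpha_j\psi_{H_j}$ is orthogonal to $V$ form a space of dimension at least $l-\dim V$. Compose the map $\alpha\mapsto\sum\alpha_j\psi_{H_j}$ with projection to $V^\perp$, and compute the Hilbert--Schmidt norm. By \eqref{eq:emp},
\[
36s'^2(l-\dim V)\le\sum_j\dist_i(H_j,V)^2\le9s'^2l,
\]
so $l\le2\dim V$.

Every $H$ with $\dist_i(H,V)\le s'$ is within $s'$ of such a member of some class, apart from two end intervals of length $s$ if $d=1$. These $H$ therefore have volume at most $Cs^d\dim V$. Taking the least admissible $s$ with $s'\ge\delta$ gives \eqref{eq:sublevel}. If there is no such $s$, then $s=1$ fails one of the two conditions, and \eqref{eq:sublevel} is trivial after enlarging $\Lambda_i$.
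\end{proof}

\section{The upper bound}

\begin{lemma}\label{lem:insert}
If $N_{i+1}(\omega')+d+1\le x$, then
\[
\int_{H_z\in\mathcal H_{r_i}}e(z,\omega')\,d\mu(z)\le\lambda_i(x):=
\begin{cases}
\Lambda_i\,(\eps x^\kappa+x\log n/n)&\text{if }d\ge2,\\
Cx\,(\eps^{2/3}+\log n/n)&\text{if }d=1.
\end{cases}
\]
\end{lemma}
\begin{proof}
Let $V$ be spanned by the affine functions and the neurons counted by $N_{i+1}(\omega')$, so that $\dim V\le x$. All other neurons of $\omega'$ are affine on $B_{r_{i+1}}$. By \eqref{eq:var} and \eqref{eq:abs},
\[
e(z,\omega')\le\min\Bigl(1,\frac{2\eps}{|u|\dist_i(H_z,V)}\Bigr)\le\Bigl(1+\frac2{|u|}\Bigr)\min\Bigl(1,\frac\eps{\dist_i(H_z,V)}\Bigr).
\]
In the coordinates $z=\varrho\,(v,-t)$ we have $d\mu=c\varrho^de^{-\varrho^2(1+t^2)/2}d\varrho\,dv\,dt$. Integrating out $\varrho$ and using \eqref{eq:sublevel}, we bound the integral by a constant times
\[
\int_0^1\vol\{H\in\mathcal H_{r_i}:\dist_i(H,V)\le\eps/y\}\,dy
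\le\Lambda_ix\frac{\log n}n+\int_0^1\min\bigl(C,\Lambda_ix(\eps/y)^{1/\kappa}\bigr)dy .
\]
If $d\ge2$ then $1/\kappa>1$, and the last integral is at most $C\eps(\Lambda_ix)^\kappa$. If $d=1$ then $1/\kappa=2/3$, and it is at most $Cx\eps^{2/3}$.
\end{proof}

We now bound moments by removing neurons one at a time, as one does for Gibbs point processes \cite{NZ79}. This controls $N_i$ by a sublinear function of $N_{i+1}$ plus a small linear term. Iterating then removes the influence of the boundary.

\begin{proposition}\label{prop:upper}
Let $m\ge1$ be an integer. If $d\ge2$, $w\ge C$ and $\eta\le(\log w)^{-C}$, then
\[
\P_0(N\ge m)\le\bigl(C(\eps w\,m^{\kappa-1}+\eta)\bigr)^m .
\]
If $d=1$, then $\P_0(N\ge m)\le\bigl(C(\eps^{2/3}w+\eta)\bigr)^m$.
\end{proposition}
\begin{proof}
We may assume $m\le w$. Put $\beta_i=\bigl(\E_0\binom{N_i}m\bigr)^{1/m}\le w$, so that $\P_0(N\ge m)\le\beta_0^m$. By symmetry,
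\[
\beta_i^m=\binom wm\,\P_0(H_{\omega_1},\dots,H_{\omega_m}\in\mathcal H_{r_i}).
\]
Let $\omega^{(j)}$ be $\omega$ with its first $j$ neurons replaced by dead ones. Lemma~\ref{lem:add}(1) gives
\[
p(\omega)\le C^mp(\omega^{(m)})\prod_{j=1}^me(\omega_j,\omega^{(j)}).
\]
Integrate over $\omega_1,\dots,\omega_m$ in that order, using Lemma~\ref{lem:insert} with $x=N_{i+1}(\omega^{(m)})+m+d$. The integral over the remaining neurons is $q^{-m}$ times an expectation under $\P_0$, restricted to the event that the first $m$ neurons are dead. Dropping this restriction, we find
\begin{equation}\label{eq:rec}
\beta_i\le\frac{Cw}m\,\bigl\|\lambda_i(N_{i+1}+m+d)\bigr\|_{L^m(\P_0)} .
\end{equation}
Every integer $l\ge0$ satisfies $l^m\le m^m(1+\binom lm)$, and so
\begin{equation}\label{eq:mom}
\|N_{i+1}+m+d\|_{L^m(\P_0)}\le(d+2)\,m\,(1+\beta_{i+1}).
\end{equation}

If $d=1$, these give $\beta_0\le\rho(1+\beta_0)$ with $\rho=C(\eps^{2/3}w+\eta)$. Either $\rho\le1/2$ and $\beta_0\le2\rho$, or the claim is trivial.

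Let $d\ge2$, and put $\rho=\eps wm^{\kappa-1}$. We may assume $\rho\le1$. From \eqref{eq:rec}, \eqref{eq:mom} and Jensen's inequality,
\[
\beta_i\le\Lambda_i\rho(1+\beta_{i+1})^\kappa+\Lambda_i\eta(1+\beta_{i+1}).
\]
Fix this $\Lambda_i$, and let $i^*$ be the least index with $\Lambda_{i^*}\eta>1/4$. Since $\kappa\le3/4$, Young's inequality gives $\Lambda_i\rho x^\kappa\le x/4+C\Lambda_i^4\rho$ for $x\ge0$. Using $(1+x)^\kappa\le1+x^\kappa$, we deduce
\[
\beta_i\le C\Lambda_i^4(\rho+\eta)+\tfrac12\beta_{i+1}\qquad(i<i^*).
\]
As $\sum_i2^{-i}\Lambda_i^4<\infty$, it follows that $\beta_0\le C(\rho+\eta)+2^{-i^*}w$. The hypothesis on $\eta$ ensures $i^*\ge2\log_2w$. Hence $2^{-i^*}w\le2^{-i^*/2}\le C/\Lambda_{i^*}\le C\eta$.
\end{proof}

The upper bounds in the main theorems follow. In Theorem~\ref{thm:main} there is nothing to prove if $M=w$. Otherwise $M^{1-\kappa}=\eps w$, and the base of the $m$th power in Proposition~\ref{prop:upper} is at most $e^{-4}$ once $m\ge CM$. Then \eqref{eq:transfer} gives $\P_g(N\ge m)\le e^{CK-m}$. In Theorem~\ref{thm:one}(2) the same bound holds for all $m\ge1$.

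\section{The lower bound}

This section does not use regularity. Put $Q=\eps^2\int[\phi_z][\phi_z]^\top d\mu(z)$, a matrix of trace at most $1$. The eigenvalue decay of the ReLU kernel is well known (see for example \cite{Bac17}); we need it for arbitrary inputs.

\begin{lemma}\label{lem:eig}
For all $t>0$ we have $\log\det(I+tQ)\le Ct^{d/(d+3)}$.
\end{lemma}
\begin{proof}
For $0<s\le1$, split the unit sphere of $\R^{d+1}$ into at most $Cs^{-d}$ pieces of diameter at most $s$. The functions which are linear on the cone over each piece form a subspace of $L^2(\mu)$ of dimension at most $Cs^{-d}$.

Fix $x\in B_1$. The function $z\mapsto\phi_z(x)$ is linear on each cone where $z\cdot(x,1)$ does not change sign. On the other cones $|z\cdot(x,1)|\le2s|z|$, and their directions have total measure at most $Cs$. So this function has squared distance at most $Cs^3$ from the subspace.

Averaging over the inputs shows that the eigenvalues of $Q$ after the first $Cs^{-d}$ sum to at most $Cs^3$. The $j$th eigenvalue is thus at most $Cj^{-1-3/d}$, and
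\[
\log\det(I+tQ)\le\int_0^\infty\log(1+Cty^{-1-3/d})\,dy=Ct^{d/(d+3)}.\qedhere
\]
\end{proof}

Let $\mathcal W$ be the set of neurons whose hyperplane meets $B_{R/2}$, and let $N'$ count the neurons in $\mathcal W$. Almost surely $|D_\theta|\ge cN'$.

\begin{proposition}\label{prop:lower}
For integers $1\le m\le cw$,
\[
\P_g(N'\le m)\le\Bigl(\frac{Cm}{w\min(1,\eps m^\kappa)}\Bigr)^m+e^{CK-cw}.
\]
\end{proposition}
\begin{proof}
Let $N_\dagger$ count the dead neurons. By Lemma~\ref{lem:add}(1), under $\P_0$ each neuron is dead with probability at least $q/C$, conditionally on all the others. So $N_\dagger$ dominates a binomial variable, and \eqref{eq:transfer} gives $\P_g(N_\dagger<c_0w)\le e^{CK-cw}$ for some $c_0>0$.

Put $\lambda=\min(1,\eps m^\kappa)$. Given $z_1,\dots,z_m$, let $\Phi$ be the matrix with columns $[\phi_{z_j}]$. Suppose the $z_j$ are independent, with law $\mu$ conditioned on $\mathcal W$. By concavity of $\log\det$,
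\begin{align*}
\E\log\det(I+\Phi^\top\Phi)&\le-2m\log\lambda+\E\log\det(I+\lambda^2\Phi\Phi^\top)\\
&\le-2m\log\lambda+\log\det(I+Cm^{1+3/d}Q).
\end{align*}
The last term is at most $Cm$ by Lemma~\ref{lem:eig}. Jensen's inequality now yields
\begin{equation}\label{eq:zm}
\int_{\mathcal W^m}\det(I+\Phi^\top\Phi)^{-1/2}d\mu^m\ge(c\lambda)^m .
\end{equation}

Fix any rescaled labels $Y$, and let $\Pi$ be the posterior. Replacing $m$ dead neurons by $z_1,\dots,z_m$ multiplies $\det\Sigma_\omega$ by at most $\det(I+\Phi^\top\Phi)$, and does not increase $Y^\top\Sigma_\omega^{-1}Y$. By \eqref{eq:L} and \eqref{eq:zm}, every set $S$ of $m$ indices therefore satisfies
\[
(c\lambda)^m\,\Pi(N'\le m,\ \omega_j\text{ dead for }j\in S)\le\Pi(N'\le2m,\ \omega_j\in\mathcal W\text{ for }j\in S).
\]
Sum over $S$. The right side sums to at most $\binom{2m}m\le4^m$. For $m\le c_0w$, the left side sums to at least $(c\lambda)^m(c_0w/m)^m\,\Pi(N'\le m,\ N_\dagger\ge c_0w)$. Averaging over the labels completes the proof.
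\end{proof}

To finish the proof of Theorem~\ref{thm:main}, take $m=\lfloor c_1M\rfloor$ with $c_1$ small. If $m=0$ the claim is trivial. Otherwise the base of the $m$th power is at most $C\max(c_1,c_1^{1-\kappa})\le e^{-1}$. For Theorem~\ref{thm:one}(1), take $m=\lfloor c_1w\rfloor$. Again we may assume $m\ge1$, and then $\eps m^{3/2}\ge1$ once $\eps w^{3/2}$ is large enough.

\section{Consequences}\label{sec:cons}

\begin{proof}[Proof of Theorem \ref{thm:occam}]
For large $w$, Proposition~\ref{prop:upper} gives $\P_0(N\ge m)\le w^{-\delta m/2}$. Part 1 follows by \eqref{eq:transfer}, since a network with $k$ neurons and bounded parameters has $K=O_\delta(k\log w)$.

Part 2 does not involve the noise, so we take $\nu=0$. Then $\Xi=\mathcal Z(0)/\mathcal Z(g)$, and the upper bound is contained in Proposition~\ref{prop:transfer}. By \eqref{eq:var}, the non-negative quantity $X=G^\top\Sigma_\omega^{-1}G$ is at least $K_{\rm geo}-N\log w$. Hence
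\[
\frac{\mathcal Z(g)}{\mathcal Z(0)}=\E_0e^{-X/2}\le\E_0e^{-\delta X/4}\le e^{-\delta K_{\rm geo}/4}\,\E_0w^{\delta N/4}\le2e^{-\delta K_{\rm geo}/4}.
\]

For part 3, on $B_1$ the function $g_T$ is a network with $4T$ neurons and bounded parameters, so $K=O_\delta(T\log w)$. It remains to show $K_{\rm geo}\ge T\log w$. Suppose $N_\theta\le T$. Then $f_\theta$ is affine on at least $T$ of the $2T$ periods $[j/T,(j+1)/T]$.

Take three subintervals of such a period, each of length $1/(10T)$, one at each end and one at the centre. For any choice of one point in each, an affine function misses $g_T$ by at least $c/T$ at one of the three points. By regularity each subinterval contains at least $cn/T$ inputs. Thus
\[
\eps^{-2}\|f_\theta-g_T\|_n^2\ge c\eps^{-2}T^{-2}\ge cTw^{3\delta}\ge T\log w.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Fix $\omega$, and write $\Sigma=\Sigma_\omega$ and $Y=G+\nu\xi$. Let $O$ be the orthogonal projection to the span of $[1_{B_R}g]$ and all the $[1_{B_R}f_\theta]$, as $a$ varies. Its rank is at most $m=N+d+2$, and $|O[f_\theta-g]|=\|f_\theta-g\|_{n,R}/\eps$.

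Given $\omega$ and $\xi$, Gaussian conditioning gives $[f_\theta]=Y-\Sigma^{-1}Y+W$, where $W$ is centred Gaussian with covariance $I-\Sigma^{-1}$. So $[f_\theta-g]=\nu\xi-\Sigma^{-1}Y+W$, and
\[
\eps^{-2}\|f_\theta-g\|_{n,R}^2\le CX,\qquad X:=(1-\nu^2)|O\xi|^2+|O\Sigma^{-1}Y|^2+|OW|^2 .
\]
We have $\E e^{|OW|^2/4}\le2^{m/2}$. The Woodbury identity and \eqref{eq:shift} give
\[
Y^\top\Sigma^{-1}Y-\tfrac12|O\Sigma^{-1}Y|^2\ge Y^\top(\Sigma+O)^{-1}Y\ge\nu^2\xi^\top(\Sigma+O+GG^\top)^{-1}\xi-1 .
\]
The $\omega$-marginal of $e^{X/4}d\widetilde\P_g$ therefore has density at most
\[
2^{m/2}e^{1/2}(\det\Sigma)^{-1/2}J\Bigl(A(\Sigma+O+GG^\top)-\tfrac{1-\nu^2}2O\Bigr)\le C^mp(\omega).
\]
The last step is Lemma~\ref{lem:J}, with $\gamma=(1-\nu^2)/2$ and rank at most $2m+1$. By Markov's inequality, $\widetilde\P_g(X\ge C(N+1)+4t)\le e^{-t}$ for all $t\ge0$. Now apply Proposition~\ref{prop:transfer}.
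\end{proof}

Finally, we record the elementary bound which shows that a lower bound on $n$ is needed in Theorem~\ref{thm:main}. Let $\mathcal P=\mu(H_z\in\mathcal H_R)$, so that $N$ has prior mean $\mathcal Pw$.

\begin{proposition}\label{prop:few}
For all $t>0$,
\[
\P_g(|N-\mathcal Pw|\ge tw)\le\exp\bigl(CK+n\log(1+w/\eps^2)-t^2w/2\bigr).
\]
\end{proposition}
\begin{proof}
Since $h\le1/Z(0)$, we have $J(A)\le(\det A)^{-1/2}/Z(0)$. Also $\Sigma A(\Sigma)\succeq I$, so \eqref{eq:p} gives $p\le1/Z(0)$. By Jensen's inequality,
\[
-2\log Z(0)\le\log\det\bigl(I+[1][1]^\top+w\eps^{-2}Q\bigr)\le(n+1)\log(1+w/\eps^2).
\]
By Hoeffding's inequality the event has prior probability at most $2e^{-2t^2w}$. We conclude with \eqref{eq:transfer}.
\end{proof}

\end{document}
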